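# LoRA and the Optimizer: An Adam Step Can Be Private When a Gradient Step Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

A gradient step of LoRA multiplies the gradient $V\in\mathbb R^{d\times n}$ by a secret Wishart matrix $ZZ^\top$ of rank $r$, and for $n\ge2$ this map is not differentially private. LoRA is usually trained with Adam, however, whose first step is $V\mapsto Z\psi(Z^\top V)$ for an entrywise nonlinearity $\psi$. We show that this changes the answer. If the gradient has well-conditioned columns and $r\gtrsim n+\log(1/\delta)$, the Adam step is $(\varepsilon,\delta)$-private with no added noise, for a relative sensitivity that does not depend on $d$. For $r\gtrsim n\log(1/\delta)$ the guarantee matches, up to a constant, that of a Gaussian mechanism of the same accuracy. Both the optimizer and the rank matter: SGD and Muon admit a perfect membership test at every rank, and so does Adam when $r<n$.

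## 1 Introduction

Differential privacy (DP) [1] is normally obtained by adding noise. Low-Rank Adaptation (LoRA) [2] is already randomized, since it starts from a random matrix, and it has been argued that this randomness protects the training data [3].

Hu, Düngler, Schölkopf and Sanyal [4] examined this claim through the Wishart projection mechanism $V\mapsto ZZ^\top V$. For vectors they prove a noise-free guarantee whose $\varepsilon$ grows with the dimension. For matrices they find that the mechanism is not private. Since it describes the first gradient step of LoRA, they conclude that LoRA needs additive noise.

That reduction assumes a plain gradient step, whereas LoRA is usually trained with Adam [5]. In most privacy analyses the optimizer is irrelevant, because it post-processes a noisy gradient. Here it acts *between two uses of the same secret matrix*, so that argument does not apply. We ask whether the optimizer can decide if the step is private.

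**Definition 1 (Projection mechanism with an update rule).** Let $Z\in\mathbb R^{d\times r}$ have i.i.d. $\mathcal N(0,1)$ entries. For $\Psi:\mathbb R^{r\times n}\to\mathbb R^{r\times n}$ and $V\in\mathbb R^{d\times n}$, set
$$\mathcal A_\Psi(V):=Z\,\Psi(Z^\top V).$$
The *Adam projection mechanism* $\mathcal A_\tau$, $\tau\ge0$, is the case where $\Psi$ applies $\psi_\tau(x):=x/(|x|+\tau)$ to each entry, with $\psi_0=\operatorname{sign}$.

The identity rule gives the Wishart mechanism. Adam's rule adds no randomness, and for $\tau>0$ it is invertible, so it discards nothing. Nevertheless it removes both the failure for matrices and the dependence on the dimension.

Our contributions are as follows.

1. We prove a noise-free, dimension-free DP guarantee for the matrix-valued Adam step when $r\gtrsim n+\log(1/\delta)$ (Theorem 1), and show that its leading term is tight (Proposition 1).
2. We show that every rule that only rescales singular values, including SGD and Muon, admits a perfect test (Proposition 2).
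3. We show that Adam fails for $r<n$ (Proposition 3). The transition to privacy therefore occurs at $r\asymp n$.

**Organization.** Section 2 fixes notation and derives Definition 1 from LoRA. Section 3 presents the privacy guarantee and Section 4 the negative results. Section 5 discusses related work and limitations. Complete proofs are in the appendix.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}$ for the smallest singular value. Datasets are neighbors if they differ in one record.

**Definition 2 (Differential privacy).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP on a collection of datasets $\mathcal D$ if
$$\Pr(\mathcal A(S)\in E)\le e^\varepsilon\Pr(\mathcal A(S')\in E)+\delta$$
for all measurable $E$ and all neighbors $S,S'\in\mathcal D$.

Our benchmark is the Gaussian mechanism.

**Lemma 1 (Gaussian mechanism [1]).** For $\varepsilon,\delta\in(0,1)$, adding $\mathcal N(0,\sigma^2)$ noise to each entry of a query is $(\varepsilon,\delta)$-DP if its $\ell_2$-sensitivity is less than $\sigma\varepsilon/\sqrt{2\log(1.25/\delta)}$.

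**An Adam step of LoRA is a projection mechanism.** LoRA writes $W=W_0+BA$ with $B_0=0$ and $A_0=Z^\top/\sqrt r$. Let $V=\nabla_W\mathcal L(W_0)^\top$. At initialization, $\nabla_A\mathcal L=0$ and $\nabla_B\mathcal L=(Z^\top V)^\top/\sqrt r$. Adam's first bias-corrected step moves a parameter with gradient $g$ by $-\eta g/(|g|+\epsilon_{\rm Adam})$. Hence
$$(W_1-W_0)^\top=-\frac{\eta}{\sqrt r}\,\mathcal A_\tau(V),\qquad \tau=\sqrt r\,\epsilon_{\rm Adam}.$$
As in [4], the adversary sees the merged weights but not $A_0$.

## 3 The Adam Projection Mechanism

### 3.1 Setting and Main Theorem

Since $\mathcal A_\tau(0)=0$, some non-degeneracy assumption is unavoidable. Write $v_1,\dots,v_n$ for the columns of $V$, and $\bar V$ for the matrix with columns $v_j/\|v_j\|$.

**Definition 3 (Regularity and relative sensitivity).** A matrix $V$ with nonzero columns is *$\kappa$-regular* if $\|v_j\|\ge\tau$ for all $j$ and the eigenvalues of $\bar V^\top\bar V$ lie in $[1/\kappa,\kappa]$. Set
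$$\theta(V,V'):=\Big(\sum_{j=1}^n\frac{\|v_j-v_j'\|^2}{\|v_j\|^2}\Big)^{1/2}.$$
The *relative sensitivity* $\theta$ of a query $f$ on $\mathcal D$ is the supremum of $\theta(f(S),f(S'))$ over neighbors in $\mathcal D$.

For unit vectors and $\tau\le1$, regularity is automatic and $\theta^2=2(1-\rho)$, where $\rho$ is the minimum alignment of [4].

**Theorem 1 (Privacy of the Adam step).** *For every $\kappa\ge1$ there is a constant $C_\kappa$ such that the following holds for all $d,n,r\ge1$ and $\tau\ge0$. Let $f:\mathcal D\to\mathbb R^{d\times n}$ have $\kappa$-regular values and relative sensitivity $\theta$. Let $\varepsilon,\delta\in(0,1)$ and $\ell=\log(8/\delta)$. If*
$$r\ge C_\kappa(n+\ell)\qquad\text{and}\qquad C_\kappa\,\theta\,\big(\sqrt{r\ell}+\sqrt n\,\ell\big)\le\varepsilon,$$
*then $S\mapsto\mathcal A_\tau(f(S))$ is $(\varepsilon,\delta)$-DP on $\mathcal D$.*

All columns may change at once, in both length and direction.

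**Dependence on the dataset size.** Suppose $f$ averages per-example gradients of Frobenius norm at most $1$, and its columns have norm at least $\gamma$. Then $\theta\le 2/(\gamma|S|)$. Thus $|S|\gtrsim(\sqrt{r\ell}+\sqrt n\ell)/(\gamma\varepsilon)$ records suffice, for every $d$.

### 3.2 Proof Sketch

Put $G=Z^\top V$, $H=\Psi(G)$ and $Y=ZH$. The part of $Y$ in the column space of $V$ is determined by $X=V^\top Y$. Given $G$, the remaining part has Gaussian rows with covariance $Q$. Here
$$X=G^\top H,\qquad Q=H^\top H.$$
As $d$ grows, the adversary learns $Q$ almost exactly. For a gradient step $X=Q$, so an adversary holding a candidate $V$ can check that $V^\top Y$ is symmetric and agrees with $Q$. For Adam, we show that $X$ can be moved in every direction while $Q$ stays exactly fixed.

**Reduction.** A linear change of variables in $Z$ turns a perturbation $\Delta$ of $V$ into a shift of $X$ by $-\Delta^\top Y$, to first order. It changes the Gaussian log-density by about $\theta\sqrt r$.

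**Absorbing the shift.** We move only the entries of $G$ that lie in $(1,2)$, where $\psi_\tau$ is smooth uniformly in $\tau$. A velocity $\dot G$ shifts $X$ by $N$ and fixes $Q$ provided that
$$\dot G^\top H=N,\qquad H^\top\dot H=0,\qquad G^\top\dot H=0. \tag{1}$$
For each column of $\dot G$, these are $3n$ linear equations in $r$ unknowns. For the identity rule they force $N=0$. For Adam they are well conditioned once $r\gtrsim n$ (Lemmas 4 and 5).

**From the velocity to privacy.** Integration by parts bounds the change in the output law by the divergence of this velocity field. Its $L^p$ norm is $O(\theta(\sqrt{rp}+\sqrt n\,p))$ (Lemmas 6 and 7). Taking $p=\ell$ gives the theorem.

### 3.3 Comparison with the Gaussian and Wishart Mechanisms

For $\tau=0$, the matrix $\sqrt{\pi/2}\,Y/r$ is an unbiased estimate of $\bar V$, with variance at most $\pi/(2r)$ per entry. By Lemma 1, a Gaussian mechanism with this variance tolerates sensitivity of order $\varepsilon/\sqrt{r\ell}$. Theorem 1 gives the same order when $r\ge n\ell$. Unlike the Gaussian mechanism, the Adam step is almost surely a descent direction, because $\langle V,Y\rangle=\sum_{k,j}G_{kj}\psi_\tau(G_{kj})>0$.

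The leading term of Theorem 1 cannot be improved.

**Proposition 1.** *Let $\tau=0$, $d>n$ and $\theta,\varepsilon\in(0,1)$. There are $V,V'$ with orthonormal columns and $\theta(V,V')=\theta$ with the following property. If $\mathcal A_0$ is $(\varepsilon,\delta)$-DP on this pair and $e^{-r/25}\le\delta\le\varepsilon/100$, then $\varepsilon\ge c\,\theta\sqrt{r\log(\varepsilon/\delta)}$ for an absolute constant $c>0$.*

The Wishart mechanism has no dimension-free guarantee, even for vectors. Fix $r$ and unit vectors $v,v'$ at a fixed angle in $(0,\pi)$, and let $d\to\infty$. If $y=ZZ^\top v$, then $\|y\|^2/d-v^\top y\to0$ in probability by the law of large numbers. If $y=ZZ^\top v'$, the same statistic approaches $(v'-v)^\top y$, whose law has no atoms and does not depend on $d$. The two inputs therefore become perfectly distinguishable.

## 4 Negative Results

### 4.1 Spectral Update Rules

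Call $\Psi$ *spectral* if $\Psi(G)=G\,\varphi(G^\top G)$, where $\varphi$ is a positive function applied to the eigenvalues and may itself depend on $G$. This covers SGD, clipping or normalizing $G$ in norm, and Muon's orthogonalization.

**Proposition 2.** *Let $\Psi$ be spectral, $d\ge n\ge2$ and $r\ge1$. There are arbitrarily close $V,V'$ with orthonormal columns such that $\mathcal A_\Psi(V)$ and $\mathcal A_\Psi(V')$ have mutually singular laws.*

**Proof intuition.** A spectral rule keeps $V^\top Y$ symmetric, which is the constraint that [4] points to for the Wishart mechanism. A small rotation of two columns destroys this symmetry.

An explicit test is needed here. It is not enough that the two outputs differ for a common draw of $Z$, since that also holds for Adam.

### 4.2 Layers Wider than the Rank

**Proposition 3.** *Let $r<n$ and $d\ge2n$.*

*(a) If $0<\tau\le1$, there are arbitrarily close $V,V'$ with orthonormal columns such that $\mathcal A_\tau(V)$ and $\mathcal A_\tau(V')$ have mutually singular laws.*

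*(b) Let $\tau=0$ and $r\le n-10n/\log n$. Let $V,V'$ have orthonormal columns and differ in one column, by distance $\theta$. For every $\varepsilon$, an $(\varepsilon,\delta)$ guarantee on this pair requires*
$$\delta\ge1-e^{-r\theta/\pi}-2^{r-n}-O\big(r^3(3/4)^n\big).$$

**Proof intuition.** When $r<n$, the output reveals the column space of $Z$. Only an $r\times r$ change of basis stays hidden, and this cannot mask the $rn$ entries of $Z^\top V$.

In part (b), $\delta$ is close to $1$ once $\theta\gg1/r$ and $n$ is large. Theorem 1, by contrast, tolerates $\theta$ of order $1/\sqrt r$ up to logarithms.

## 5 Discussion and Open Questions

**Related works.** The closest work is [4], whose noise-free guarantee is limited to vectors and depends on $d$. Blocki et al. [6] showed that a secret Gaussian sketch $Z^\top V$ is private under a singular value assumption. That sketch depends in law only on $V^\top V$, so it gives no update direction. Li and Li [7] privatize signs of random projections by flipping bits, with the projection public.

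In zeroth-order optimization, Gupta et al. [8] rule out inherent privacy when gradients may vanish. Wang and Tang [9] prove a noise-free guarantee for a single random direction, with relative sensitivity of order $\varepsilon/d$. Habani et al. [10] compare the leakage of SGD, Adam and Muon through their implicit bias, which is a different effect from the one studied here.

Our proof uses several known tools. Bounding the derivative of a law by the divergence of a lifted vector field is the basic device of Malliavin calculus; see [11, 12] for finite-dimensional forms. Lemma 3 adapts the change-of-variables bound for Gaussian divergences [13] to a cube. Lemma 2 and its proof are due to Zou and Vershynin [14]. Lemma 5 is a standard small-ball and net argument.

**Discussion.** Theorem 1 does not say that a typical LoRA checkpoint is private. It concerns one step, requires $A_0$ to stay secret, and has a constant that we have not computed. Its rank condition suits narrow layers, such as prediction heads with $n\ll r\ll d$, and Proposition 3 shows that this restriction is real. Regularity excludes linearly dependent columns, so a softmax head would have to be parametrized with a reference class.

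The guarantee composes over layers, and over rounds in which the adapter is merged and both it and the optimizer state are reset. This requires the hypotheses to hold in each round. Three questions remain open:

- Is the final iterate private after many Adam steps with one projection?
- Does $r\ge(1+o(1))n$ suffice?
- Can the term $\sqrt n\,\ell$ be removed?

## References

1. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.
2. E. Hu et al. LoRA: Low-rank adaptation of large language models. ICLR 2022.
3. S. Malekmohammadi, G. Farnadi. LoRA provides differential privacy by design via random sketching. arXiv:2409.17538.
4. Y. Hu, J. Düngler, B. Schölkopf, A. Sanyal. LoRA and privacy: When random projections help (and when they don't). arXiv:2601.21719.
5. D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR 2015.
6. J. Blocki, A. Blum, A. Datta, O. Sheffet. The Johnson–Lindenstrauss transform itself preserves differential privacy. FOCS 2012.
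7. P. Li, X. Li. Differential privacy with random projections and sign random projections. arXiv:2306.01751.
8. D. Gupta, M. Razaviyayn, V. Sharan. On the inherent privacy of zeroth order projected gradient descent. arXiv:2507.05610.
9. J. Wang, Y. Tang. Differentially private distributed optimization via the intrinsic randomness of zeroth-order estimators. arXiv:2611.01373.
10. S. Habani, Y. Refael, O. Lindenbaum. Which optimizer leaks most? arXiv:2610.18294.
11. K. Ball, F. Barthe, A. Naor. Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119, 2003.
12. R. Drogin. Quantitative Furstenberg theory for large random matrices. arXiv:2608.22543.
13. A. S. Üstünel, M. Zakai. *Transformation of Measure on Wiener Space.* 2000.
14. G. Zou, R. Vershynin. On the subgaussianity of quantized linear maps. arXiv:2605.27563.
15. R. Vershynin. *High-Dimensional Probability.* 2018.
16. A. Odlyzko. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47, 1988.

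# Appendix

## A Mathematical Preliminaries

In Appendices A and B, $c$ and $C$ denote positive constants that depend only on $\kappa$. We use Gaussian concentration and two further standard facts [15].

- **(F1)** If an $r\times n$ matrix with $r\ge n$ has independent centered $C$-subgaussian rows, its norm is at most $C_0\sqrt r$ except with probability $2e^{-r}$. Here $C_0$ depends only on $C$.
- **(F2)** (Hanson–Wright.) For fixed $L\in\mathbb R^{d\times d}$ and $p\ge2$,
$$\|\operatorname{tr}(Z^\top LZ)-r\operatorname{tr}L\|_{L^p}\le C(\sqrt{rp}+p)\|L\|_F.$$

All covariance matrices $\Sigma$ below satisfy
$$(4\kappa)^{-1}I\preceq\Sigma\preceq4\kappa I. \tag{2}$$
We put $\sigma=(4\kappa)^{-1/2}$.

**Lemma 2 ([14]).** *Let $g\sim\mathcal N(0,\Sigma)$ and $h_i=\psi_{\tau_i}(g_i)$ with $\tau_i\ge0$. Then $h$ is centered and $C$-subgaussian.*

*Proof.* Each $\psi_{\tau_i}$ is odd, so $h$ is centered. Write $g=g^0+\sigma\xi$, where $\xi$ is standard Gaussian and independent of the Gaussian vector $g^0$. Fix a unit vector $b$.

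Given $g^0$, the $h_i$ are independent and bounded by $1$, so Hoeffding's lemma controls $\langle b,h\rangle-\mathbb E[\langle b,h\rangle\mid g^0]$. Smoothing a function bounded by $1$ with $\mathcal N(0,\sigma^2)$ gives a $(1/\sigma)$-Lipschitz function. The conditional mean is therefore $(1/\sigma)$-Lipschitz in $g^0$, and Gaussian concentration controls it. ∎

**Lemma 3 (Divergence on a cube).** *Let $x\in[1,2]^m$ have density proportional to $e^{-U}$, where $U$ is smooth and $\nabla^2U\preceq4\kappa I$. Let $u:[1,2]^m\to\mathbb R^m$ be Lipschitz, with $u_i(x)=0$ whenever $x_i\in\{1,2\}$. Put $\partial^*u=\langle\nabla U,u\rangle-\operatorname{div}u$.*

*(i) If $F$ is Lipschitz near the support of $u$, then $\mathbb E\langle\nabla F,u\rangle=\mathbb E[F\,\partial^*u]$.*

*(ii) If $\|u\|\le\mu$, $\|\nabla u\|_F\le\mu$ and $\|\nabla u\|\le\nu$ almost everywhere, then $\|\partial^*u\|_{L^p}\le C(\mu\sqrt p+\nu p)$ for $p\ge2$.*

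*Proof.* Part (i) is integration by parts, and the boundary terms vanish.

For (ii), let $|t|\le1/(2\nu)$. Since $|u_i(x)|\le\nu\operatorname{dist}(x_i,\{1,2\})$, the map $x\mapsto x-tu(x)$ sends the cube into itself. It is injective because $tu$ is $\frac12$-Lipschitz. Changing variables gives
$$\mathbb E\big[e^{U(x)-U(x-tu)}\det(I-t\nabla u)\big]\le1.$$
By Taylor's theorem, $U(x)-U(x-tu)\ge t\langle\nabla U,u\rangle-2\kappa t^2\mu^2$. The series for $\log\det$, together with $|\operatorname{tr}J^k|\le\|J\|_F^2\|J\|^{k-2}$ for $k\ge2$, gives
$$\log\det(I-t\nabla u)\ge-t\operatorname{div}u-t^2\mu^2.$$
Hence $\mathbb Ee^{t\partial^*u}\le e^{(1+2\kappa)t^2\mu^2}$ for $|t|\le1/(2\nu)$. This subexponential bound implies the stated moments. ∎

## B Privacy Analysis of the Adam Projection Mechanism

**Notation and setup.** Fix the query values $V_0,V_1$ of two neighbors. Divide column $j$ of both by the norm $\|v_j\|$ of column $j$ of $V_0$. In that column, replace $\psi_\tau$ by $\psi_j:=\psi_{\tau_j}$, where $\tau_j=\tau/\|v_j\|\in[0,1]$. This leaves both outputs unchanged.

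Now $\Delta=V_1-V_0$ satisfies $\|\Delta\|_F\le\theta$, and $\theta\le1/(2\sqrt\kappa)$ if $C_\kappa$ is large. So for every $V=V_t:=V_0+t\Delta$ with $t\in[0,1]$, the matrix $\Sigma=V^\top V$ satisfies (2).

For such a $V$, let $G=Z^\top V$, $H_{kj}=\psi_j(G_{kj})$, $X=G^\top H$, $Q=H^\top H$ and $Y_t=ZH$. The rows of $G$ are i.i.d. $\mathcal N(0,\Sigma)$. On $[1,2]$ define
$$w(x)=(x-1)(2-x),\qquad\omega_j(x)=(x+\tau_j)^{-2},$$
and set both to zero elsewhere. Both take values in $[0,1]$, and $\psi_j'=\tau_j\omega_j$ on $[1,2]$. For $g\in\mathbb R^n$ and $h=(\psi_i(g_i))_i$, define
$$\phi_j(g)=w(g_j)\,\big(h,\ \omega_j(g_j)h,\ \omega_j(g_j)g\big)\in\mathbb R^{3n}.$$

### B.1 The Constraints Are Well Conditioned

**Lemma 4.** *For $g\sim\mathcal N(0,\Sigma)$ and $b\in\mathbb R^{3n}$,*
$$c\|b\|\le\|\langle\phi_j(g),b\rangle\|_{L^2}\le\|\langle\phi_j(g),b\rangle\|_{L^4}\le C\|b\|.$$

*Proof.* Write $b=(\alpha,\beta,\gamma)$. The upper bound follows from Lemma 2, since
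$$|\langle\phi_j,b\rangle|\le|\langle h,\alpha\rangle|+|\langle h,\beta\rangle|+|\langle g,\gamma\rangle|.$$

For the lower bound, split $b=b'+b''$, where $b'$ keeps only $\alpha_j,\beta_j,\gamma_j$. We have
$$\langle\phi_j,b\rangle=w(g_j)\sum_i\Big[(\alpha_i+\omega_j(g_j)\beta_i)\,\psi_i(g_i)+\omega_j(g_j)\gamma_i\,g_i\Big].$$
Condition on $g_j=x\in[1,2]$. The other coordinates are then Gaussian with means bounded by $C$, and their covariance, a Schur complement, satisfies (2). Write them as $m_i+\sigma\xi_i$, with $\xi$ standard Gaussian and independent of $m$. By Markov's inequality, $\Pr(|m_i|\le C_1)\ge\frac12$ for a constant $C_1$. Given $x$ and $m$, the summands are independent.

The covariance matrix of the pair $(\psi_{\tau_i}(m_i+\sigma\xi_i),\,m_i+\sigma\xi_i)$ is nonsingular, because $\psi_{\tau_i}$ is not almost everywhere affine. By dominated convergence it is continuous in $(\tau_i,m_i)\in[0,1]\times[-C_1,C_1]$, so it is at least $cI$ there. The density of $g_j$ is at least $c$ on $[1,2]$. Summing conditional variances therefore gives
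$$\mathbb E\langle\phi_j,b\rangle^2\ge c\sum_{i\ne j}\int_1^2w^2\big[(\alpha_i+\omega_j\beta_i)^2+\omega_j^2\gamma_i^2\big]dx\ge c\|b''\|^2.$$
The last step uses that $1$ and $\omega_j$ are linearly independent on $[1,2]$, and compactness in $\tau_j$.

Next, $\langle\phi_j,b'\rangle$ is $w(x)$ times the combination, with coefficients $\alpha_j,\beta_j,\gamma_j$, of
$$\frac{x}{x+\tau_j},\qquad\frac{x}{(x+\tau_j)^3},\qquad\frac{x}{(x+\tau_j)^2}.$$
These functions are linearly independent for every $\tau_j\in[0,1]$. By compactness and the bounds already proved,
$$c\|b'\|\le\|\langle\phi_j,b'\rangle\|_{L^2}\le\|\langle\phi_j,b\rangle\|_{L^2}+C\|b''\|\le C\|\langle\phi_j,b\rangle\|_{L^2}.\qquad∎$$

By the Paley–Zygmund inequality there are $c_1,c_2>0$ with $\Pr(|\langle\phi_j,b\rangle|\ge c_1)\ge2c_2$ for all unit $b$. Put $R=4\kappa/c_2$ and
$$\iota(g)=\mathbf 1\Big\{\sum_ig_i^2\,\mathbf 1\{|g_i|>2\}\le Rn\Big\}.$$
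Markov's inequality gives $\Pr(\iota=0)\le c_2$, and $\iota(g)=1$ implies $\|g\|^2\le(R+4)n$. Let $\Phi_j\in\mathbb R^{r\times3n}$ be obtained by applying $\iota\,\phi_j$ to each row of $G$.

**Lemma 5.** *There are $c_0,C_0>0$ such that, for $r\ge Cn$, with probability at least $1-e^{-cr}$,*
$$\|G\|,\|H\|\le C_0\sqrt r\qquad\text{and}\qquad\min_js_{\min}(\Phi_j)\ge c_0\sqrt r.$$

*Proof.* The first two bounds follow from (F1) and Lemma 2. They imply $\|\Phi_j\|\le3C_0\sqrt r$.

For a fixed unit $b$, the entries of $\Phi_jb$ are independent, and each has modulus at least $c_1$ with probability at least $c_2$. By Chernoff's bound,
$$\|\Phi_jb\|\ge c_1\sqrt{c_2r/2}=:2c_0\sqrt r$$
except with probability $e^{-c_2r/8}$. Take a union bound over $j$ and over a $c_0/(3C_0)$-net of the sphere, which has at most $e^{Cn}$ points. ∎

### B.2 Moving $X$ While Fixing $Q$

**Cells.** Condition on which entries of $G$ lie in $(1,2)$, and on the values of all other entries. The free entries then range over a cube, which we call a *cell*. Their conditional density is proportional to $e^{-U}$ with $U=\frac12\operatorname{tr}(G\Sigma^{-1}G^\top)$, so Lemma 3 applies. On a cell, the value of $\iota$ on each row is constant, and $H$ and $\Phi_j$ are smooth up to the boundary.

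In this subsection all derivatives are taken within a cell. A dot denotes the derivative in direction $\dot G$, and $\dot G_j$ is column $j$ of $\dot G$. Note that $\|\dot H\|_F\le\|\dot G\|_F$. The product rule gives
$$\dot\Phi_j=\operatorname{diag}(\dot G_j)\,\Phi_j'+E_j. \tag{3}$$
Here $\Phi_j'$ is defined like $\Phi_j$, with $w$ and $w\omega_j$ replaced by their derivatives on the free entries. The term $E_j$ comes from differentiating the vectors $h$ and $g$. It is linear in $\dot G$, and $\|E_j\|_F\le C\|\dot G\|_F$. All rows of $\Phi_j$ and $\Phi_j'$ have norm at most $C\sqrt n$. In particular, $\Phi_j$ is $C\sqrt n$-Lipschitz on each cell.

**Cutoff.** Let $\chi(G)=\min\{1,(2-\varrho)_+\}$, where
$$\varrho=\max\Big\{\frac{\|G\|}{C_0\sqrt r},\ \frac{\|H\|}{C_0\sqrt r},\ 3-\frac{2\min_js_{\min}(\Phi_j)}{c_0\sqrt r}\Big\}.$$
The function $\chi$ does not depend on $t$. It equals $1$ on the event of Lemma 5, and it is $C\sqrt{n/r}$-Lipschitz on each cell. On its support,
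$$\|G\|,\|H\|,\|\Phi_j\|,\|\Phi_j'\|\le C\sqrt r,\qquad s_{\min}(H)\ge s_{\min}(\Phi_j)\ge c\sqrt r. \tag{4}$$
The comparison of singular values holds because the first block of $\Phi_j$ is $H$ with its rows scaled by factors in $[0,1]$.

**Lemma 6.** *Fix $K,\Lambda\in\mathbb R^{n\times n}$. Put $N=KX+\Lambda Q^{1/2}$ and $a=\|K\|_F+\|\Lambda\|_F/\sqrt r$. On each cell there is a field $u$ as in Lemma 3, with $\mu=C\sqrt r\,a$ and $\nu=C\sqrt n\,a$, that vanishes where $\chi=0$ and along which $\dot X=\chi N$ and $\dot Q=0$.*

*Proof.* Work on the support of $\chi$. Let $K_j,\Lambda_j,N_j$ denote the $j$th rows. Put $a_j=\|K_j\|+\|\Lambda_j\|/\sqrt r$, so that $\sum_ja_j^2\le a^2$. With $\tilde N_j=(N_j,0,0)\in\mathbb R^{3n}$ and $D_j=\operatorname{diag}(w(G_{kj}))_{k\le r}$, define
$$\lambda_j=(\Phi_j^\top\Phi_j)^{-1}\tilde N_j,\qquad y_j=\Phi_j\lambda_j,\qquad\tilde u_j=D_jy_j.$$
Let $\tilde u$ have columns $\tilde u_j$, and let $u=\chi\tilde u$, extended by zero. The factor $w(G_{kj})$ makes $u_{kj}$ vanish for frozen entries and on the faces $G_{kj}\in\{1,2\}$.

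*The constraints.* Let $g_k,h_k$ be the rows of $G,H$. Since $\iota^2=\iota$,
$$\sum_k\tilde u_{kj}\big(h_k,\ \omega_j(G_{kj})h_k,\ \omega_j(G_{kj})g_k\big)=\Phi_j^\top\Phi_j\lambda_j=(N_j,0,0).$$
For $\dot G=\tilde u$ we have $\dot H_{kj}=\tau_j\omega_j(G_{kj})\tilde u_{kj}$, so this identity gives (1). Hence $\dot X=N$ and $\dot Q=0$ along $\tilde u$.

*Sizes.* By (4), $\|N_j\|\le Cra_j$, and so $\|\lambda_j\|\le Ca_j$. Therefore
$$\|y_j\|,\ \|\Phi_j'\lambda_j\|\le C\sqrt r\,a_j,\qquad\|y_j\|_\infty,\ \|\Phi_j'\lambda_j\|_\infty\le C\sqrt n\,a_j. \tag{5}$$
For an arbitrary direction $\dot G$, (4) also gives $\|\dot X\|_F,\|\dot Q\|_F\le C\sqrt r\|\dot G\|_F$. The derivative of $Q^{1/2}$ has Frobenius norm at most $\|\dot Q\|_F/(2s_{\min}(H))\le C\|\dot G\|_F$. Thus $\|\dot N_j\|\le C\sqrt r\,a_j\|\dot G\|_F$.

*The Jacobian.* Put $P_j=\Phi_j(\Phi_j^\top\Phi_j)^{-1}$ and $\Pi_j=I-P_j\Phi_j^\top$. Then $\|P_j\|\le C/\sqrt r$ and $\|\Pi_j\|\le1$. Differentiating gives
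$$\dot{\tilde u}_j=\dot D_jy_j+D_j\Pi_j\dot\Phi_j\lambda_j+D_jP_j\big(\dot{\tilde N}_j-\dot\Phi_j^\top y_j\big).$$
Substituting (3) produces six terms, of two kinds.

- The terms $D_j\Pi_jE_j\lambda_j$, $D_jP_j\dot{\tilde N}_j$ and $D_jP_jE_j^\top y_j$ have norm at most $Ca_j\|\dot G\|_F$. As linear maps into $\mathbb R^r$, they have operator norm at most $Ca_j$, and hence Frobenius norm at most $C\sqrt r\,a_j$.
- The other three have the form $J\operatorname{diag}(z)\dot G_j$, with $\|J\|\le C$ and $z\in\{y_j,\Phi_j'\lambda_j\}$. The matrices $J$ are $\operatorname{diag}(w'(G_{kj}))_k$, $D_j\Pi_j$ and $-D_jP_j\Phi_j'^\top$. By (5), these maps have operator norm at most $C\sqrt n\,a_j$ and Frobenius norm at most $C\sqrt r\,a_j$.

Summing squares over $j$ gives $\|\tilde u\|_F,\|\nabla\tilde u\|_F\le C\sqrt r\,a$ and $\|\nabla\tilde u\|\le C\sqrt n\,a$. Finally,
$$\nabla u=\chi\nabla\tilde u+\tilde u\otimes\nabla\chi,$$
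and the last term has rank one and norm at most $C\sqrt n\,a$. The field $u$ is locally Lipschitz on the closed cube, hence Lipschitz. ∎

### B.3 Proof of Theorem 1

Fix a $C^1$ function $F:\mathbb R^{d\times n}\to[0,1]$ with bounded gradient, and set
$$m(t)=\mathbb E\big[\chi(Z^\top V_t)\,F(Y_t)\big].$$

**Lemma 7.** *For $2\le p\le r$ and $t\in[0,1]$,*
$$|m'(t)|\le C\theta\big(\sqrt{rp}+\sqrt n\,p\big)\,\big(\mathbb EF(Y_t)\big)^{1-1/p}.$$

*Proof.* Write $V=V_t$, $Y=Y_t$ and $L=\Delta\Sigma^{-1}V^\top$. Then $V_{t+s}=(I+sL)V$ and $\|L\|_F\le C\theta$.

For small $s$, substitute $\tilde Z=(I+sL)^\top Z$. Then $Z^\top V_{t+s}=\tilde Z^\top V$, so
$$m(t+s)=\mathbb E\Big[\chi(G)\,F\big((I+sL)^{-\top}Y\big)\,\det(I+sL)^{-r}\,e^{(\|Z\|_F^2-\|(I+sL)^{-\top}Z\|_F^2)/2}\Big].$$
The possibly discontinuous functions $\chi$ and $\psi_j$ no longer involve $s$, so we may differentiate under the expectation:
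$$m'(t)=\mathbb E[\chi F(Y)\,\Xi_0]-\mathbb E\big[\chi\langle\nabla F(Y),L^\top Y\rangle\big], \tag{6}$$
where $\Xi_0=\operatorname{tr}(Z^\top LZ)-r\operatorname{tr}L$. By (F2), $\|\Xi_0\|_{L^p}\le C\theta\sqrt{rp}$.

For the second term, let the columns of $V_\perp$ be an orthonormal basis of the orthogonal complement of the column space of $V$. Then $Y=V\Sigma^{-1}X+V_\perp(V_\perp^\top Z)H$, and $V_\perp^\top Z$ is independent of $G$. Without changing the law of $(G,Y)$, we may therefore write
$$Y=V\Sigma^{-1}X+V_\perp\Gamma Q^{1/2},$$
where $\Gamma$ is an independent standard Gaussian $(d-n)\times n$ matrix.

Condition on $\Gamma$ and on the cell. Apply Lemma 6 with $K=\Delta^\top V\Sigma^{-1}$ and $\Lambda=\Delta^\top V_\perp\Gamma$, so that $N=\Delta^\top Y$. Along the resulting field $u$,
$$\dot Y=\chi V\Sigma^{-1}\Delta^\top Y=\chi L^\top Y.$$
By Lemma 3(i), the second expectation in (6) equals $\mathbb E[F(Y)\,\Xi_1]$, where $\Xi_1=\partial^*u$. By Lemma 3(ii),
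$$\|\Xi_1\|_{L^p}\le C\big(\sqrt{rp}+\sqrt n\,p\big)\,\|a\|_{L^p}.$$

It remains to bound $a$. We have $\|K\|_F\le C\theta$. Also $\|\Lambda\|_F$ is a $\theta$-Lipschitz function of $\Gamma$, with second moment at most $n\theta^2$. Gaussian concentration gives
$$\|a\|_{L^p}\le C\theta\Big(1+\frac{\sqrt n+\sqrt p}{\sqrt r}\Big)\le C\theta.$$
Apply Hölder's inequality to both terms of (6), using $F^{p/(p-1)}\le F$. ∎

*Proof of Theorem 1.* Take $p=\ell$. If $C_\kappa$ is large, then $2\le p\le r$, and Lemma 5 gives $\Pr(\chi\ne1)\le\delta/3$ for every $t$. So $q(t)=m(t)+\delta/3$ satisfies
$$\mathbb EF(Y_t)\le q(t)\le\mathbb EF(Y_t)+\delta/3.$$
Since $q\ge\delta/3\ge e^{-p}$, we have $q^{-1/p}\le e$. Lemma 7 now yields
$$|q'(t)|\le C\theta\big(\sqrt{r\ell}+\sqrt n\,\ell\big)\,q(t)\le\varepsilon\,q(t).$$
Therefore
$$\mathbb EF(Y_0)\le q(0)\le e^\varepsilon q(1)\le e^\varepsilon\,\mathbb EF(Y_1)+\delta.$$
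Every Borel indicator is a limit of such functions $F$ in $L^1$ of the sum of the two output laws. This proves the theorem. ∎

## C Proofs of the Lower Bounds

*Proof of Proposition 1.* Choose $\zeta\in(0,\pi/2)$ with $2\sin\zeta=\theta$. Let $V$ and $V'$ have first columns $\cos\zeta\,e_1+\sin\zeta\,e_{n+1}$ and $\cos\zeta\,e_1-\sin\zeta\,e_{n+1}$, and remaining columns $e_2,\dots,e_n$. Consider the statistic $T=Y_{n+1,1}/(\sqrt r\cos\zeta)$. Its law is that of
$$\xi\pm\tan\zeta\,\|g\|_1/\sqrt r,$$
where $\xi\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,I_r)$ are independent, and the plus sign corresponds to $V$. By Gaussian concentration, $\|g\|_1\ge r/2$ except with probability $e^{-r/25}\le\delta$.

Put $\mu=\theta\sqrt r/4$ and $\mathsf T(s)=\Pr(\xi>s)$. Privacy applied to the event $\{T>s\}$ gives
$$\mathsf T(s-\mu)\le e^\varepsilon\,\mathsf T(s)+2\delta.$$
Choose $s$ with $\mathsf T(s)=2\delta/\varepsilon\le0.02$. Then $s>2$ and $s\ge c\sqrt{\log(\varepsilon/\delta)}$. The Gaussian hazard rate at $x$ is at least $\max(x,0)$, so
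$$e^{s\min(\mu,s)/2}\le\frac{\mathsf T(s-\mu)}{\mathsf T(s)}\le e^\varepsilon+\varepsilon\le e^{2\varepsilon}.$$
Since $s^2>4\varepsilon$, this forces $\mu s\le4\varepsilon$. ∎

*Proof of Proposition 2.* Let $V$ have orthonormal columns, and let $V'=VO$, where $O$ rotates the first two coordinates by a small angle $\zeta>0$. On input $V$, the matrix $V^\top Y=G^\top G\,\varphi(G^\top G)$ is symmetric.

On input $V'$, we have $V^\top Y=OX'$, where $X'=V'^\top Y$ is positive semidefinite and has the same kernel as $Z^\top V'$. In particular $X'_{11}>0$ almost surely, and
$$(OX')_{21}-(OX')_{12}=\sin\zeta\,(X'_{11}+X'_{22})>0.$$
So the event that $V^\top Y$ is symmetric has probability $1$ under $V$ and $0$ under $V'$. ∎

*Proof of Proposition 3.* (a) Let $[V,\tilde V]$ have $2n$ orthonormal columns, and put $V'=\cos\zeta\,V+\sin\zeta\,\tilde V$ with $\zeta>0$ small. Let $\mathcal E$ be the range of $\tilde Z\mapsto\tilde Z\psi_\tau(\tilde Z^\top V')$. This set is $\sigma$-compact and contains $\mathcal A_\tau(V')$ surely.

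On input $V$, both $Z$ and $H=\psi_\tau(Z^\top V)$ have rank $r$ almost surely. Suppose $ZH=\tilde Z\psi_\tau(\tilde Z^\top V')$. Comparing column spaces gives $\tilde Z=ZT$ for an invertible $r\times r$ matrix $T$. Hence
$$Z^\top V'=T^{-\top}\psi_\tau^{-1}(T^{-1}H).$$
The map $\psi_\tau:\mathbb R\to(-1,1)$ is a $C^1$ diffeomorphism. Given $Z^\top V$, the right side therefore ranges over a $C^1$ image of an open subset of $\mathbb R^{r^2}$, which is a null set in $\mathbb R^{rn}$. The left side has a conditional density. Thus $\Pr(\mathcal A_\tau(V)\in\mathcal E)=0$.

(b) We use Odlyzko's theorem [16]. For $r\le n-10n/\log n$, the span of $r$ independent uniform vectors in $\{\pm1\}^n$ contains a sign vector other than these vectors and their negatives with probability
$$4\binom r3(3/4)^n+O\big((7/10)^n\big).$$
The vectors are linearly dependent with probability at most $2^{r-n}$, because a $k$-dimensional subspace contains at most $2^k$ sign vectors.

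On input $V$, the rows of $H=\operatorname{sign}(Z^\top V)$ are independent and uniform. Exclude the two events above. Let $\mathcal E$ be the set of matrices $\tilde Z\tilde H$ with $\tilde H=\operatorname{sign}(\tilde Z^\top V')\in\{\pm1\}^{r\times n}$. It is $\sigma$-compact and contains $\mathcal A_0(V')$ almost surely.

If $ZH=\tilde Z\tilde H$, then $\tilde H$ and $H$ have the same row space, so the rows of $\tilde H$ are a signed permutation of those of $H$. The columns of $\tilde Z$ are then the same signed permutation of those of $Z$. Since the sign function is odd, $\operatorname{sign}(Z^\top V')=H$.

This last event has probability $(1-\zeta/\pi)^r\le e^{-r\theta/\pi}$, where $\zeta\ge\theta$ is the angle between the two differing columns. Applying Definition 2 to the complement of $\mathcal E$ gives the bound. ∎
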